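# A complex distance to ambiguity for spectral clustering stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering embeds a weighted graph by means of the invariant subspace of the $k$ smallest eigenvalues of its Laplacian. Guglielmi and Sicilia measure its stability by the structured distance to ambiguity $d_k(W)$, the size of the smallest change of the edge weights that closes the $k$-th spectral gap. We determine what a distance of this kind can certify. With real weights it can be wrong by an exponential factor. For $n\ge15$ and $k=n-1$ there are paths with weights in $[1,2]$ and $d_k(W)\ge\sqrt2$ whose clusters are changed by a perturbation of Frobenius norm at most $2^{11-n}$. With complex weights the same definition has the right order of magnitude. Fix an angle $0<\theta<\pi/4$ and an absolute norm, such as the Frobenius norm, and consider the smallest real perturbation, with negative weights allowed, that closes the gap or rotates the subspace by $\theta$. We prove that its norm equals the complex distance to ambiguity up to factors that depend only on $\theta$. The equivalence fails at $\theta=\pi/4$.

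## 1 Introduction

Spectral clustering divides the vertices of a weighted graph into $k$ groups. It represents each vertex by a row of the matrix of the first $k$ Laplacian eigenvectors, and then it clusters the rows. The distances between the rows depend only on the subspace spanned by these eigenvectors. The embedding is therefore reliable when errors in the weights cannot rotate this subspace by much.

The usual indicator of reliability is the spectral gap $\lambda_{k+1}-\lambda_k$, which bounds the rotation through the Davis–Kahan theorem [4]. The gap ignores the fact that only the edge weights are uncertain. For this reason Andreotti, Edelmann, Guglielmi and Lubich [2] introduced the structured distance to ambiguity, that is, the distance to the nearest graph with the same edges and with $\lambda_k=\lambda_{k+1}$. Guglielmi and Sicilia [5] measure this distance by the Frobenius norm of the change in the weights. They approximate it with a rank-4 differential equation and select the $k$ for which it is largest. Neither work bounds the rotation in terms of this distance.

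We show that no dimension-free bound of this kind exists, and that the selection rule can prefer an exponentially unstable clustering to a stable one. The cause is the avoided crossing of von Neumann and Wigner [12]: two eigenvalues can exchange their eigenvectors without meeting.

Our main result, Theorem 2.1, is that admitting complex weights removes the defect. For every fixed angle below $\pi/4$, the complex distance to ambiguity is equivalent to the size of the smallest *real* perturbation that closes the gap or causes that rotation. The constants do not depend on the graph, the weights, $k$ or the absolute norm. Thus the complex distance certifies stability, and no other indicator can certify a radius that is larger by more than a constant factor. As in the problem treated by the rank-4 equation of [5], we do not impose non-negativity on the perturbed weights.

Avoided crossings have long been associated with branch points at complex parameter values (see [8, Chapter II] for these points). The closest quantitative results known to us are of three kinds.

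- Alam and Bora [1] identify the unstructured complex distance to a multiple eigenvalue with the level at which pseudospectral components meet.
- Byers and Kressner [3] derive structured condition numbers of invariant subspaces, which concern infinitesimal perturbations.
- Relative perturbation theory [10] bounds the rotation from above in terms of relative gaps.

These results do not produce a real structured perturbation with a prescribed finite rotation. Producing one is the main part of our proof.

Section 2 contains the definitions and the main theorem. Sections 3 and 4 prove its two inequalities by comparing each side with the same resolvent norm. Section 5 computes the complex distance for relative errors in the weights. Section 6 gives the examples.

## 2 Distances to ambiguity and rotation radius

Consider a simple undirected graph with $n$ vertices, $m$ edges, positive weights $w_e$ and weight matrix $W$. Let $\mathcal E$ and $\mathcal E^{\mathbb C}$ be the spaces of real and of complex matrices $\Delta=\Delta^T$ that vanish outside the edges. If $b_e$ is the signed incidence vector of the edge $e$, then
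$$L(\Delta)=\operatorname{diag}(\Delta\mathbf 1)-\Delta=\sum_e\Delta_e\,b_eb_e^T .$$
Let $N$ be an *absolute* norm on $\mathcal E^{\mathbb C}$, meaning that $N(\Delta)=N(|\Delta|)$ with entrywise moduli. Such a norm is monotone in the moduli [7]. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Fix $1\le k<n$. We order the eigenvalues of a matrix $A$ by increasing real part and write $\mu(A)=\lambda_k(A)$ and $\lambda(A)=\lambda_{k+1}(A)$. We call $A$ *ambiguous* if $\operatorname{Re}\mu(A)=\operatorname{Re}\lambda(A)$. Otherwise its first $k$ eigenvalues are called *lower* and the others *upper*, and the same names are used for the two invariant subspaces. We assume that $L(W)$ is not ambiguous.

For real symmetric non-ambiguous matrices, $\Theta(A,A')$ is the largest principal angle between their lower spaces, or equivalently between their upper spaces. It satisfies the triangle inequality. Its sine is the largest inner product of a unit lower vector of $A$ with a unit upper vector of $A'$.

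**Definition 1.** The *complex distance to ambiguity* and the *rotation radius* are
$$d_k^{\mathbb C}(W)=\min\{N(\Delta):\ \Delta\in\mathcal E^{\mathbb C},\ L(W+\Delta)\text{ is ambiguous}\},$$
$$\rho_k(W,\theta)=\inf\{N(\Delta):\ \Delta\in\mathcal E,\ L(W+\Delta)\text{ is ambiguous or }\Theta(L(W),L(W+\Delta))\ge\theta\}.$$

Both are finite, since $\Delta=-W$ is feasible. The distance $d_k(W)$ of [5] is the first minimum taken in the Frobenius norm over real $\Delta$ with $W+\Delta\ge0$.

**Theorem 2.1.** *For every absolute norm and every $0<\theta<\pi/4$,*
$$\frac{\sin\theta}{24}\,d_k^{\mathbb C}(W)\ \le\ \rho_k(W,\theta)\ \le\ \frac{C}{\cos^{10}2\theta}\,d_k^{\mathbb C}(W),$$
*where $C$ is an absolute constant. One can take $C=3\cdot10^9$.*

We have not optimized $C$ or the exponent $10$. Section 6.3 shows that the exponent cannot be smaller than $1$.

**Remark 1.** The first inequality remains true under the constraint $W+\Delta\ge0$. In the Frobenius norm, so does the second whenever its right-hand side is below $\sqrt2\min_e w_e$. The norm $\|L(\Delta)\|_F$ used in [2] is in general not absolute, so the theorem depends on the change of geometry made in [5].

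### 2.1 Boxes of perturbations

Given $D\in\mathcal E$ with $D\ge0$, let $B$ have the columns $\sqrt{D_e}\,b_e$ and put $A=L(W)$. The Laplacians $L(W+\Delta)$ with $|\Delta|\le tD$ are the matrices
$$A(s)=A+BSB^T,\qquad S=\operatorname{diag}(s),\qquad \|s\|_\infty\le t .$$
The lemmas and propositions of Sections 3 and 4 hold for any real symmetric non-ambiguous $A$ and any real $B$. We write
$$\mu=\mu(A),\qquad\lambda=\lambda(A),\qquad g=\lambda-\mu,\qquad V=BB^T,\qquad A_\sigma=A+\sigma V .$$
For real $\sigma$, the ordered eigenvalues of $A_\sigma$ are continuous and non-decreasing. By Rellich's theorem [8] they are piecewise analytic, with derivative $f^TVf$ for a suitable unit eigenvector $f$.

As in the theory of stability radii [6], we introduce
$$M(z)=B^T(A-z)^{-1}B,\qquad \kappa(\tau)=\sup_{r\in\mathbb R}\|M(\tau+ir)\|\quad(\mu<\tau<\lambda).$$
Multiplying $D$ by a positive factor multiplies $\kappa$ by the same factor. For non-real $z$,
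$$\operatorname{Im}\,\xi^*M(z)\xi=\operatorname{Im}z\;\|(A-z)^{-1}B\xi\|^2. \tag{1}$$
A point $z$ outside the spectrum of $A$ is an eigenvalue of $A(s)$ exactly when $I+SM(z)$ is singular. If $\kappa(\tau)<1$ and $\|s\|_\infty\le1$, no eigenvalue can therefore reach the line $\operatorname{Re}z=\tau$. Hence
$$\kappa(\tau)<1\quad\Longrightarrow\quad \operatorname{Re}\mu(A(s))<\tau<\operatorname{Re}\lambda(A(s))\quad\text{for all }s\in\mathbb C^m,\ \|s\|_\infty\le1. \tag{2}$$

## 3 A resolvent bound from complex perturbations

### 3.1 Separation of the structured pseudospectra

In this subsection we assume that no $A(s)$ with $s\in\mathbb C^m$ and $\|s\|_\infty\le1$ is ambiguous. The lower and upper spectra then depend continuously on $s$. For $t\le1$, let $\Lambda_-(t)$ and $\Lambda_+(t)$ be their unions over $\|s\|_\infty\le t$. These sets are compact.

The matrix $M=M(z)$ is complex symmetric. If $M\ne0$, Takagi's factorization [7] shows that the real vector space
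$$\mathcal T(z)=\{\xi:\ M\xi=\|M\|\,\bar\xi\}$$
is nonzero. A vector $\xi\in\mathcal T(z)$ satisfies $(I+SM)\xi=0$ exactly when
$$s_e=-\frac{\xi_e}{\|M\|\,\bar\xi_e}\quad\text{whenever }\xi_e\ne0. \tag{3}$$
Consequently $\Lambda_-(t)\cup\Lambda_+(t)$ consists of the spectrum of $A$ and the points where $t\|M(z)\|\ge1$.

The next lemma is a structured counterpart of the theorem of Alam and Bora [1].

**Lemma 3.1.** *The sets $\Lambda_-(1)$ and $\Lambda_+(1)$ are disjoint.*

*Proof.* Otherwise there is a smallest $t\in(0,1]$ such that $\Lambda_-(t)$ and $\Lambda_+(t)$ have a common point $z$. The set
$$Z=\{s:\ \|s\|_\infty\le t,\ z\text{ is an eigenvalue of }A(s)\}$$
splits into two disjoint non-empty closed parts, according to whether $z$ is lower or upper. We obtain a contradiction by proving that $Z$ is connected.

If $A$ has an eigenvector for $z$ in $\ker B^T$, then $Z$ is the whole polydisc. In the remaining case, $z$ is either a pole of $M$ or not an eigenvalue of $A$.

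Suppose that $z$ is a pole or that $t\|M(z)\|>1$. For some $t_0<t$, an open disc around $z$ then lies in $\Lambda_-(t_0)\cup\Lambda_+(t_0)$. These two sets are disjoint, so the disc lies in one of them, say in $\Lambda_-(t_0)$. By continuity, $\Lambda_+(t')$ meets the disc for $t'<t$ close to $t$. This contradicts the minimality of $t$. Thus $M=M(z)$ has norm $1/t$.

Let $s\in Z$ and choose $\xi\ne0$ with $\xi=-SM\xi$. Equality holds throughout $\|\xi\|\le t\|M\xi\|\le\|\xi\|$. Hence $t^2\bar MM\xi=\xi$, and $|s_e|=t$ wherever $(M\xi)_e\ne0$. The vector $\xi'=t\,\overline{M\xi}$ therefore satisfies
$$tM\xi'=\bar\xi,\qquad -SM\xi'=-t^{-1}S\bar\xi=t^{-2}S\bar S\xi'=\xi' .$$
It follows that $\xi+\xi'$ and $i(\xi-\xi')$ belong to $\mathcal T(z)\cap\ker(I+SM)$. They are not both zero.

Consider the pairs $(\ell,s)$ in which $\ell$ is a real line of $\mathcal T(z)$, $\|s\|_\infty\le t$ and $(I+SM)\ell=0$. They form a compact set. By (3), this set projects onto the connected projective space of $\mathcal T(z)$ with convex fibres, so it is connected. We have just shown that its other projection is all of $Z$. ∎

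We pass from this separation to a bound on a vertical line by the reflection argument familiar from Lindelöf's theorem.

**Proposition 3.2.** *There is $\tau\in(\mu,\lambda)$ with $\kappa(\tau)\le8$.*

*Proof.* Write $\Lambda_\pm=\Lambda_\pm(1)$. The intervals $[\mu,\mu(A_1)]\subseteq\Lambda_-$ and $[\lambda(A_{-1}),\lambda]\subseteq\Lambda_+$ are disjoint, so we can choose $\mu(A_1)<\tau<\lambda(A_{-1})$. This $\tau$ lies in the gap of every $A_\sigma$ with $-1\le\sigma\le1$.

Fix a real unit vector $\xi$ and define the rational functions
$$\varphi(z)=\xi^TM(\tau+z)\xi,\qquad \psi=\frac{\varphi}{\varphi+4i},\qquad G(z)=\psi(z)\,\overline{\psi(-\bar z)} .$$
In the closed upper half-plane we have $\operatorname{Im}\varphi\ge0$ by (1), and hence $|\psi|\le\min\{1,|\varphi|/4\}$. Also $\psi(\infty)=0$.

Suppose that $|\varphi(ir)|>4$ for some $r>0$. Then $|\psi(ir)|>1/2$ and $|G(ir)|>1/4$. Let $\Omega$ be the component of $\{\operatorname{Im}z\ge0,\ |G|>1/4\}$ containing $ir$. It is bounded and symmetric about the imaginary axis. By the maximum principle it meets the real axis, so it contains points $\pm p$ with $p\ge0$.

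On $\Omega$ we have $1<|\varphi|\le\infty$, so $\tau+\Omega\subseteq\Lambda_-\cup\Lambda_+$. Each of the points $\tau\pm p$ is either an eigenvalue of $A$ or a point where $M$ is real symmetric with norm greater than $1$. In both cases it is an eigenvalue of some $A_\sigma$ with $-1\le\sigma\le1$. By the choice of $\tau$, we get $\tau-p\in\Lambda_-$ and $\tau+p\in\Lambda_+$. Since $\Omega$ is connected, this contradicts Lemma 3.1.

Thus $|\xi^TM(\tau+ir)\xi|\le4$ for all real unit $\xi$ and all $r>0$. The real and imaginary parts of $M(\tau+ir)$ are symmetric, so each has norm at most $4$. Conjugation and continuity cover $r\le0$. ∎

### 3.2 From the resolvent to the angle

Estimate (4) below is the self-adjoint case of the resolvent criterion for admissible observation operators [9]. We include a proof with an explicit constant.

**Lemma 3.3.** *If $\kappa=\kappa(\tau)<1$, then for every real $s$ with $\|s\|_\infty\le1$,*
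$$\sin\Theta(A,A(s))\le\frac{\sqrt6\,\kappa}{\sqrt{1-\kappa}} .$$

*Proof.* Put $H=A-\tau$. By (1), $\|B^T(H+ir)^{-1}\|^2\le\kappa/r$ for $r>0$. Applying this to $(H+ir)f$ and minimizing over $r$ gives
$$\|B^Tf\|^2\le2\kappa\|f\|\,\|Hf\| .$$
For a unit vector $f$, let $f(t)=e^{-t(H^2)^{1/2}}f$. Hardy's inequality $\int_0^\infty\|u\|^2\,dt\le4\int_0^\infty t^2\|\dot u\|^2\,dt$, applied to the decaying function $u=B^Tf(t)$, yields
$$\begin{aligned}\int_0^\infty\|B^Tf(t)\|^2dt&\le8\kappa\int_0^\infty t^2\|\dot f\|\,\|\ddot f\|\,dt\\&\le8\kappa\Big(\int_0^\infty t\|\dot f\|^2dt\int_0^\infty t^3\|\ddot f\|^2dt\Big)^{1/2}=\sqrt6\,\kappa .\end{aligned}\tag{4}$$
The last two integrals equal $1/4$ and $3/8$, as one sees by diagonalizing $H$.

By (2), $\tau$ lies in the gap of $A(s)$. Since $B^T(A(s)-z)^{-1}B=M(I+SM)^{-1}$, estimate (4) also holds for $A(s)$, with $\kappa/(1-\kappa)$ in place of $\kappa$.

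Let $f$ be a unit lower vector of $A$ and $h$ a unit upper vector of $A(s)$. Their evolutions satisfy $\dot f=(A-\tau)f$ and $\dot h=-(A(s)-\tau)h$, so
$$\frac d{dt}\,h(t)^Tf(t)=-\big(B^Th(t)\big)^TS\,\big(B^Tf(t)\big).$$
Integration and the Cauchy–Schwarz inequality give $|h^Tf|\le\sqrt6\,\kappa/\sqrt{1-\kappa}$. ∎

*Proof of the first inequality of Theorem 2.1.* Let $\Delta$ be real with $N(\Delta)<\frac{\sin\theta}{24}d_k^{\mathbb C}(W)$. The complex box defined by $D=24|\Delta|/\sin\theta$ contains no ambiguous matrix, so Proposition 3.2 gives $\kappa(\tau)\le8$ for it. For $D=|\Delta|$ we obtain $\kappa(\tau)\le\frac13\sin\theta<\frac14$. By (2), $L(W+\Delta)$ is not ambiguous. By Lemma 3.3, the sine of the rotation is at most $\frac{2\sqrt2}{3}\sin\theta<\sin\theta$. ∎

## 4 A resolvent bound from real perturbations

We now bound $\kappa$ under an assumption on real perturbations only. The difficulty is that $\mu$ and $\lambda$ may drift together, so that no fixed point stays in the gap.

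**Definition 2.** Let $0<\delta\le1$. A family of real symmetric matrices is *$\delta$-stable* if no member is ambiguous and $\cos\Theta\ge\delta$ for every pair of members.

Let $P'$ and $P''$ be the orthogonal projectors onto the lower spaces of two members. Every $f\in\mathbb C^n$ splits as $f=f_1+f_2$ with $f_1\in\operatorname{range}P'$ and $f_2\in\ker P''$. Since $P''f=P''f_1$ and $(I-P')f=(I-P')f_2$,
$$\delta\|f_1\|\le\|P''f\|,\qquad\delta\|f_2\|\le\|(I-P')f\|. \tag{5}$$
In particular,
$$\delta\|f\|\le\|P''f\|+\|(I-P')f\|. \tag{6}$$

Throughout this section $\tau=(\mu+\lambda)/2$ and $H=A-\tau$. We denote by $x$ and $y$ arbitrary real unit eigenvectors for $\lambda$ and $\mu$, and by $P_\sigma$ the lower projector of $A_\sigma$. Every unit vector $u\in\operatorname{span}(x,y)$ has $\|Hu\|=g/2$.

### 4.1 Two estimates along a semidefinite direction

**Lemma 4.1.** *Let $\{A_{-1},A_1\}$ be $\delta$-stable, and let $\omega\ge0$ satisfy $\mu(A_1)\le\tau+\omega$ and $\lambda(A_{-1})\ge\tau-\omega$. Then every real unit vector $f$ satisfies*
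$$f^TVf\le4\delta^{-1}\|Hf\|+4\delta^{-2}\omega .$$
*If $\omega=0$, then also $\kappa(\tau)\le5/\delta$.*

*Proof.* Split $f\in\mathbb C^n$ as above, with $P'=P_1$ and $P''=P_{-1}$. Put $h=f_2-f_1$, so that $\|h\|\le2\|f\|/\delta$. The assumptions give
$$f_1^*(H+V)f_1\le\omega\|f_1\|^2,\qquad f_2^*(H-V)f_2\ge-\omega\|f_2\|^2 .$$
Subtracting, and using the parallelogram law and (5), we obtain
$$\|B^Tf\|^2+\|B^Th\|^2\le2\operatorname{Re}h^*Hf+4\delta^{-2}\omega\|f\|^2 . \tag{7}$$
This proves the first claim.

Now let $\omega=0$ and take $f=(H-ir)^{-1}B\xi$, with $r\ne0$ and $\|\xi\|=1$. Then $Hf=B\xi+irf$ and $B^Tf=M\xi$, where $M=M(\tau+ir)$. We have $2\operatorname{Re}h^*B\xi\le\|B^Th\|^2+1$, and $|r|\,\|f\|^2\le\|M\xi\|$ by (1). Therefore (7) gives
$$\|M\xi\|^2\le1+4\delta^{-1}|r|\,\|f\|^2\le1+4\delta^{-1}\|M\xi\| .$$
Hence $\|M\xi\|\le5/\delta$. The case $r=0$ follows by continuity. ∎

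The second estimate says that an approximate eigenvector with small $f^TVf$ remains one for some distant value of $\sigma$, however large $\|V\|$ is. It rests on spectral averaging, a standard device for random Schrödinger operators [11].

**Lemma 4.2.** *Let $f$ be a real unit vector, $\alpha\in\mathbb R$, $\eta>0$ and $\sigma_0\in[-1,1]$. Each of the intervals $[-2,-1]$ and $[1,2]$ contains a point $\sigma$ such that the component of $f$ along the eigenvalues of $A_\sigma$ outside $(\alpha-\eta,\alpha+\eta)$ has norm at most*
$$\frac{\sqrt2\,\|(A_{\sigma_0}-\alpha)f\|}{\eta}+8\sqrt{\frac{f^TVf}{\eta}} .$$

*Proof.* Put $z=\alpha+i\eta$, $M=M(z)$, $\xi=B^Tf$ and
$$F(\sigma)=\xi^TB^T(A_\sigma-z)^{-1}B\xi=\xi^TM(I+\sigma M)^{-1}\xi .$$
This rational function has no pole with $\operatorname{Im}\sigma\le0$, because $A_\sigma-z$ has negative definite imaginary part there. By (1), $M$ is invertible on the range of $B^T$. Hence $F(\sigma)=\|\xi\|^2/\sigma+O(\sigma^{-2})$ at infinity. Contour integration and (1) give
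$$\eta\int_{\mathbb R}\|(A_\sigma-z)^{-1}B\xi\|^2d\sigma=\int_{\mathbb R}\operatorname{Im}F(\sigma)\,d\sigma=\pi f^TVf .$$
Each of the two intervals therefore contains a $\sigma$ with $\|(A_\sigma-z)^{-1}B\xi\|^2\le\pi f^TVf/\eta$.

The component in question has norm at most $\sqrt2\,\|(A_\sigma-z)^{-1}(A_\sigma-\alpha)f\|$, and
$$(A_\sigma-\alpha)f=(A_{\sigma_0}-\alpha)f+(\sigma-\sigma_0)B\xi .$$
The claim follows from $|\sigma-\sigma_0|\le3$ and $3\sqrt{2\pi}<8$. ∎

### 4.2 Control of the drift

**Lemma 4.3.** *Let $\{A_\sigma:-2\le\sigma\le2\}$ be $\delta$-stable. If $u^TVu\le g$ for some unit vector $u\in\operatorname{span}(x,y)$, then $v^TVv\le10^5\delta^{-6}g$ for every unit vector $v\in\operatorname{span}(x,y)$.*

*Proof.* Put $\eta=300\,\delta^{-2}g$ and $\omega=2\cdot10^4\,\delta^{-4}g$. We claim that $\mu(A_1)\le\tau+\omega$. Suppose not. Then all upper eigenvalues of $A_\sigma$ exceed $\tau+\omega$ for $\sigma\in[1,2]$.

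*Case 1: $\lambda(A_{-1})\le\tau-\eta$.* For $\sigma\in[-2,-1]$, all lower eigenvalues of $A_\sigma$ are below $\tau-\eta$. Apply Lemma 4.2 to $u$, with $\alpha=\tau$ and $\sigma_0=0$. It provides $\sigma'\in[1,2]$ and $\sigma''\in[-2,-1]$ such that both $\|(I-P_{\sigma'})u\|$ and $\|P_{\sigma''}u\|$ are at most
$$\frac{\sqrt2\,\delta^2}{600}+\frac{8\delta}{\sqrt{300}}<\frac\delta2 .$$
This contradicts (6).

*Case 2: $\lambda(A_{-1})>\tau-\eta$.* The function $\lambda(A_\sigma)$ increases by less than $\eta+g/2$ on $[-1,0]$. Hence, for some $\sigma_0$ in this interval, the eigenvalue $\alpha=\lambda(A_{\sigma_0})$ has a unit eigenvector $f$ with $f^TVf\le301\,\delta^{-2}g$. Note that $\alpha\le\tau+g/2$ and $P_{\sigma_0}f=0$. Lemma 4.2, with $\omega-g/2$ in place of $\eta$, provides $\sigma'\in[1,2]$ with
$$\|(I-P_{\sigma'})f\|\le8\delta\sqrt{301/19999}<\delta .$$
This again contradicts (6), and the claim is proved.

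Replacing $A$ by $-A$ and $k$ by $n-k$ gives $\lambda(A_{-1})\ge\tau-\omega$. Lemma 4.1 now yields
$$v^TVv\le2\delta^{-1}g+8\cdot10^4\delta^{-6}g\le10^5\delta^{-6}g . \qquad∎$$

The next step uses the freedom to perturb the edges independently. We divide them into classes, each of which acts on $\operatorname{span}(x,y)$ almost as a matrix of rank one.

**Lemma 4.4.** *If $\{A(s):s\in[-2,2]^m\}$ is $\delta$-stable, then*
$$x^TVx+y^TVy\le Kg,\qquad K=6\cdot10^7\,\delta^{-9}.$$

*Proof.* Put $\Gamma=10^5\delta^{-6}$ and $J=\lceil500\,\delta^{-3}\rceil$, so that $\tan^2(\pi/(2J))<1/\Gamma$. Divide the lines through the origin of $\operatorname{span}(x,y)$ into $J$ sectors of angle $\pi/J$. Assign each column $a_e$ of $B$ to one sector containing its orthogonal projection onto this plane.

Fix a sector, and let $V'$ be the sum of the corresponding matrices $a_ea_e^T$. Let $v$ be a unit vector on its bisector, and let $u$ be a unit vector of the plane orthogonal to $v$. Then
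$$u^TV'u\le\tan^2\!\Big(\frac{\pi}{2J}\Big)\,v^TV'v .$$
For $0<t\le1$, the matrices $A+\sigma tV'$ with $|\sigma|\le2$ belong to the given family, so Lemma 4.3 applies to $tV'$.

If $u^TV'u>g$, choose $t$ with $t\,u^TV'u=g$. Then $t\,v^TV'v>\Gamma g$, contrary to Lemma 4.3. Hence $u^TV'u\le g$, and the same lemma gives $v^TV'v\le\Gamma g$. Thus
$$x^TV'x+y^TV'y=u^TV'u+v^TV'v\le(1+\Gamma)g .$$
Summing over the sectors proves the claim, since $J(1+\Gamma)\le K$. ∎

**Proposition 4.5.** *If $\{A(s):s\in[-3,3]^m\}$ is $\delta$-stable, then $\kappa(\tau)\le9\cdot10^8\,\delta^{-10}$.*

*Proof.* Lemma 4.4 applies with any $A_\sigma$, $|\sigma|\le1$, in place of $A$. So the non-negative derivatives of $\mu(A_\sigma)$ and $\lambda(A_\sigma)$ have sum at most $K(\lambda(A_\sigma)-\mu(A_\sigma))$. By Gronwall's inequality the gap of $A_\sigma$ is at most $ge^{K|\sigma|}$, and each of the two eigenvalues moves by at most $g(e^{K|\sigma|}-1)$.

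For $t=1/(3K)$ this displacement is less than $g/2$, so $\mu(A_t)\le\tau\le\lambda(A_{-t})$. Lemma 4.1, applied to $tV$ with $\omega=0$, gives $t\kappa(\tau)\le5/\delta$. ∎

### 4.3 From complex ambiguity to real rotation

We obtain an entrywise statement, which is stronger than the remaining half of Theorem 2.1.

**Theorem 4.6.** *Let $\Delta\in\mathcal E^{\mathbb C}$ make $L(W+\Delta)$ ambiguous, and let $0<\delta\le1$. Among the matrices $L(W+\Delta')$ with real $\Delta'\in\mathcal E$ and $|\Delta'|\le3\cdot10^9\delta^{-10}|\Delta|$, either one is ambiguous or two satisfy $\cos\Theta<\delta$.*

*Proof.* By (2), $\kappa(\tau)\ge1$ for $D=|\Delta|$. Hence $\kappa(\tau)\ge10^9\delta^{-10}$ for $D=10^9\delta^{-10}|\Delta|$. By Proposition 4.5, the real perturbations bounded by $3D$ do not give a $\delta$-stable family. ∎

*Proof of the second inequality of Theorem 2.1.* Apply Theorem 4.6 to a minimizer for $d_k^{\mathbb C}(W)$, with $\delta=\cos2\theta$. If two lower spaces are at an angle greater than $2\theta$, one of them is at an angle greater than $\theta$ from that of $L(W)$. In either alternative, the monotonicity of $N$ gives the bound. ∎

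**Remark 2.** Complex weights preserve the low rank structure used in [5]. Let $\lambda$ and $\mu$ be simple, with eigenvectors normalized by $x^Tx=y^Ty=1$. The derivative of $\lambda-\mu$ with respect to the weight of $\{i,j\}$ is $(x_i-x_j)^2-(y_i-y_j)^2$. Hence the Frobenius gradient of $\operatorname{Re}(\lambda-\mu)$ is the conjugate of
$$\tfrac12(z\mathbf 1^T+\mathbf 1z^T)-xx^T+yy^T,\qquad z_i=x_i^2-y_i^2,$$
restricted to the edges. The displayed matrix has rank at most $4$. A gradient flow started at a real perturbation stays real, so a non-real start is needed. We make no claim about the convergence of such a flow.

## 5 The relative norm

For relative errors in the weights, the complex distance has a closed form that does not involve the pattern.

**Theorem 5.1.** *Let $N(\Delta)=\max_e|\Delta_e|/w_e$, and assume that the eigenvalues of $L(W)$ satisfy $0<\lambda_k<\lambda_{k+1}$. Then*
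$$d_k^{\mathbb C}(W)=\gamma:=\frac{\lambda_{k+1}-\lambda_k}{\lambda_{k+1}+\lambda_k}.$$

*Proof.* Put $\tau=(1+\gamma)\lambda_k=(1-\gamma)\lambda_{k+1}$. For $D=W$ we have $BB^T=A$. Thus $M(z)$ is normal, and its nonzero eigenvalues are $\lambda_j/(\lambda_j-z)$ for $\lambda_j>0$. This gives $\kappa(\tau)=1/\gamma$, and (2) yields $d_k^{\mathbb C}(W)\ge\gamma$.

On the other hand, $\tau$ is a lower eigenvalue of $(1+\gamma)A$ and an upper eigenvalue of $(1-\gamma)A$. By Lemma 3.1, the complex box defined by $D=\gamma W$ must contain an ambiguous matrix. ∎

In this norm the feasible perturbation $-W$ has size $1$, and no perturbation of size at most $1$ creates a negative weight. Theorem 2.1 therefore holds here with the non-negativity constraint as well. For a fixed $\theta<\pi/4$, knowledge of the pattern can improve on the relative gap by at most a constant factor.

## 6 Examples

All distances in this section are taken in the Frobenius norm.

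### 6.1 An exponentially unstable example: the weighted path

**Proposition 6.1.** *Let $k=n-1\ge4$ and $0<q\le1/2$, with $nq^{k-3}\le1/100$. There are weight matrices $W,W'$ on the path with $n$ vertices, with weights in $[1,1/q]$, such that*
$$d_k(W)\ge\sqrt2,\qquad\|W-W'\|_F\le113\,q^{k-3},\qquad\cos\Theta(L(W),L(W'))\le0.03 .$$
*Spectral clustering with optimal $k$-means joins the first two vertices for $W$ and the last two for $W'$.*

*Proof.* Let the edge $e$ join the vertices $e$ and $e+1$. Put $\nu=2+q+1/q$, $\phi_0=\phi_n=0$ and
$$\phi_e=q^{e-1}+\tfrac1{100}q^{k-e},\qquad w_e=\frac{\nu\phi_e}{\phi_{e-1}+2\phi_e+\phi_{e+1}}\qquad(1\le e\le k).$$
Let $W'$ carry the same weights in reverse order.

We have $w_e=1$ for $1<e<k$. The ratios $\phi_2/\phi_1$ and $\phi_{k-1}/\phi_k$ lie in $[q,1/q]$ and exceed $q$ by at most $100q^{k-2}$. Hence $w_1,w_k\in[1,1/q]$, and
$$\|W-W'\|_F=2|w_1-w_k|\le50\,\nu q^{k-2}\le113\,q^{k-3}.$$

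A real perturbation of norm less than $\sqrt2$ leaves all the weights positive. The Laplacian is then an unreduced symmetric tridiagonal matrix, so its eigenvalues are simple. This proves $d_k(W)\ge\sqrt2$, with or without the non-negativity constraint.

Define $x_i=(-1)^i(\phi_{i-1}+\phi_i)$. Then $w_e(x_e-x_{e+1})=(-1)^e\nu\phi_e$, which gives $L(W)x=\nu x$. Since the signs of $x$ alternate, the Perron–Frobenius theorem shows that $\nu$ is the largest eigenvalue. The lower space of $L(W)$ is thus $x^\perp$, and that of $L(W')$ is its reversal.

Write $|x|=p+p'/100$, where $p_1=1$, $p_i=(1+q)q^{i-2}$ for $1<i<n$, $p_n=q^{k-1}$, and $p'$ is the reversal of $p$. We have $\|p\|^2\ge2$ and $p^Tp'\le\frac94nq^{k-2}<0.02$. Therefore
$$\cos\Theta\le\frac2{100}+\frac{p^Tp'}{\|p\|^2}\le0.03 .$$

Finally, the embedded vertices $i\ne j$ are at squared distance $2-(x_i-x_j)^2/\|x\|^2$. An optimal partition into $n-1$ clusters joins the closest pair. Since $x_1\le-1$, $x_2\ge1$ and $|x_i|<1$ for $i\ge3$, this pair is $\{1,2\}$. The statement for $W'$ follows by symmetry. ∎

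For $q=1/2$ and $n\ge15$, the weights lie in $[1,2]$, and a perturbation of norm at most $2^{11-n}$ causes a rotation of more than $88^\circ$. By Theorem 2.1, $d_k^{\mathbb C}(W)=O(2^{-n})$, so the complex distance detects this instability. For each fixed $k\ge4$, letting $q\to0$ also makes $d_k/\rho_k$ unbounded.

### 6.2 An example with a wrong choice of $k$

Take the path above with $q=1/2$, and add a disjoint edge of weight $(\nu+1)/2$. This adds the eigenvalues $0$ and $\nu+1$. We compare the choices $k=n$ and $k=n+1$ for the new graph.

Lowering the new weight by $1/2$ shows that $d_{n+1}\le1/\sqrt2$. We claim that $d_n>d_{n+1}$. This is clear if $d_n\ge\sqrt2$. Otherwise the eigenvalues of the path stay simple along the segment leading to a minimizer for $d_n$. At its endpoint, the eigenvalue that started at $\nu+1$ must be strictly below the largest eigenvalue of the path. The two have therefore met earlier on the segment, which proves the claim.

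The criterion of [5] thus prefers $k=n$ to $k=n+1$. However, for every $0<\theta<\pi/4$,
$$\rho_n(W,\theta)\le2^{11-n},\qquad\rho_{n+1}(W,\theta)\ge\tfrac14\sin\theta .$$
The first bound comes from Proposition 6.1. For the second, the gap at $n+1$ equals $1$, and $\epsilon=\|L(\Delta)\|\le\sqrt3\,\|\Delta\|_F$ because every vertex has at most two neighbours. If $\|\Delta\|_F<\frac14\sin\theta$, then $\epsilon<1/2$, the gap stays open, and the Davis–Kahan bound gives $\sin\Theta\le\epsilon/(1-\epsilon)<\sin\theta$.

### 6.3 A limiting example: the angle $\pi/4$

**Proposition 6.2.** *Let $W_T$ be the path with weights $(T,1,1,T)$, and let $g$ be its gap at $k=4$. For every $0<\theta<\pi/4$,*
$$\lim_{T\to\infty}\frac{\rho_4(W_T,\theta)}{g}=\frac{2\tan2\theta}{\sqrt{17}},\qquad\liminf_{T\to\infty}\frac{\rho_4(W_T,\theta)}{d_4^{\mathbb C}(W_T)}\ge\frac{\tan2\theta}{63}.$$
*In particular, $\rho_4(W_T,\pi/4)/d_4^{\mathbb C}(W_T)\to\infty$.*

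*Proof.* The matrix $L(W_T)/T$ converges to the Laplacian of the two outer edges, whose eigenvalues are $0,0,0,2,2$. Hence $g=o(T)$. The eigenvalues of $L(W_T)$ are simple, so its eigenvectors are even or odd under reversal, and the top one alternates in sign. Up to sign, the top two unit eigenvectors therefore satisfy
$$x\to\tfrac12(1,-1,0,-1,1)^T,\qquad y\to\tfrac12(1,-1,0,1,-1)^T .$$

Let $\Delta=gE$ with $E$ in a bounded subset of $\mathcal E$. The other three eigenvalues are at a distance of order $T$, so the top two eigenvectors of $L(W_T+\Delta)$ lie within $o(1)$ of $\operatorname{span}(x,y)$. Project their eigenvalue equations onto this plane and divide by $g$. Up to a multiple of the identity and a uniform error $o(1)$, we obtain the eigenvalue equation of
$$\begin{pmatrix}1/2&\beta\\ \beta&-1/2\end{pmatrix},\qquad\beta=E_1+\tfrac14E_2-\tfrac14E_3-E_4 .$$
This matrix has gap at least $1$. So $L(W_T+\Delta)$ is not ambiguous for large $T$, and the rotation converges uniformly to $\frac12\arctan(2|\beta|)$. The maximum of $|\beta|$ over $\|E\|_F\le1$ is $\sqrt{17}/4$, which gives the first limit.

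The second assertion follows from $d_4^{\mathbb C}(W_T)\le63\,\rho_4(W_T,\pi/8)$, a case of Theorem 2.1. The last one follows because $\rho_4$ is non-decreasing in $\theta$. ∎

The range of angles in Theorem 2.1 therefore cannot be enlarged. We do not know whether its second inequality holds with $\cos2\theta$ in place of $\cos^{10}2\theta$.
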